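# Tight Bounds on State Space Reduction in Maude-NPA Modulo Associativity and Commutativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maude-NPA analyzes a cryptographic protocol by narrowing backwards from an attack pattern. It depends on state space reductions whose effect has been measured by experiment. We determine the worst case when the only equations are the associativity and commutativity of one operator, such as the product of Diffie-Hellman exponents. Write $\exp_h$ for the $h$-fold exponential. For a fixed specification, the narrowing tree has $\exp_4(O(d))$ nodes up to depth $d$. Transition subsumption leaves $\exp_3(O(d))$ non-initial nodes. A new test on multiplicities leaves $\exp_2(O(d^2))$ nodes and preserves every attack up to instantiation.

One protocol with four roles shows that all three bounds are tight. The second is attained by a breadth-first search that generates larger states first. The third cannot be improved by any pruning that preserves all attacks. For a secure attack pattern of the same protocol, it cannot be improved by any breadth-first combination of the reductions of Escobar, Meadows and Meseguer, whatever sound grammars are used. The lower bounds also hold in their Diffie-Hellman theory.

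## 1. Introduction

The Maude-NRL Protocol Analyzer (Maude-NPA) reasons about protocols modulo the algebraic properties of their cryptographic functions. Each step of its backwards search solves an equational unification problem and creates one state per unifier. Escobar, Meadows and Meseguer [1] identify the number of unifiers as one cause of state explosion. Their remedies include grammars, detection of inconsistent states, transition subsumption and the super-lazy intruder. Counting the states at each of the first few depths, they report a reduction of 99% on five protocols, among them Diffie-Hellman.

In this paper we ask how small those counts can be made. We fix a specification with one associative-commutative (AC) operator and no other equations, and let the depth $d$ grow. Put $\exp_1(x)=2^x$ and $\exp_{h+1}(x)=2^{\exp_h(x)}$. The worst-case numbers of states are as follows.

| Search | States up to depth $d$ | Result |
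|---|---|---|
| No pruning, minimal sets of unifiers | $\exp_4(\Theta(d))$ | Theorem 2 |
| Transition subsumption, worst order (non-initial states) | $\exp_3(\Theta(d))$ | Theorem 3 |
| Best pruning that preserves all attacks | $\exp_2(\Theta(d^2))$ | Theorems 4 and 5 |

Thus transition subsumption, as specified in [1], is guaranteed to remove exactly one exponential from the worst case. A second can be removed by a test that needs no AC-matching. Pruning that preserves all attacks cannot remove a third.

The lower bounds come from a protocol in which one role multiplies exponents and another copies them. It has a secure attack pattern for which every breadth-first use of the techniques of [1] retains at least $2^{120}$ states at depth 10.

The closest earlier work concerns a single AC-unification problem. Stickel [2] and Fages [3] gave the algorithm and its termination proof. Domenjoud [4] counted the minimal unifiers of a family of equations, and Kapur and Narendran [5] proved that the worst case is doubly exponential. Our doubly exponential bounds build on their ideas. What we add at that level is the exponent $d^2$, its realization by a fixed protocol, and the proof that the reductions cannot avoid it.

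The two higher levels have a different cause. Narrowing solves equations one at a time, and a composition of most general unifiers need not be most general. We show that multiplicities can then be squared repeatedly, much as coefficients swell in integer Gaussian elimination [6], and that the total cost is exactly two further exponentials. As a by-product we obtain a system with a single most general AC-unifier on which stepwise solving returns quadruply exponentially many answers.

Later work has discussed the limits of transition subsumption as a partial order reduction [7] and has parallelized it layer by layer [8]. We know of no earlier worst-case bounds for it. Our results concern the calculus of [1], and we make no claim about the order in which an implementation generates states.

Section 2 recalls AC-unification. Section 3 gives the execution model and our protocol. Section 4 proves the bounds, and Section 5 concludes.

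## 2. Background on AC-Unification

We use a finite order-sorted signature without overloading that contains $*:\mathsf{Nonce}\times\mathsf{Nonce}\to\mathsf{Nonce}$. In this section $*$ is AC and has no unit, all other symbols are free, and terms are taken modulo AC. We write $t^j$ for the product of $j$ copies of $t$. Factors with exponent $0$ are omitted.

Substitutions are compared on the variables of a given finite set $T$ of terms. A unifier is *most general* if no unifier is strictly more general. Instantiation never decreases the size $|t|$ of a term. Hence substitutions that are instances of each other differ by a renaming, and every unifier is an instance of a most general one. A *minimal complete set* contains one most general unifier from each renaming class.

An *alien* of $T$ is a subterm headed by a free symbol. The *atoms* of $T$ are its variables and aliens. The *slots* of $T$ are its members and the arguments of its aliens. Each slot $s$ is a product of one or more atoms, and $[s]$ denotes the vector of their multiplicities. The *height* of $T$ is the largest entry of these vectors.

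Given a substitution $\sigma$ and an atom $\beta$ of $\sigma(T)$, the *profile* $v_\beta$ assigns to each atom $u$ of $T$ the multiplicity of $\beta$ as a factor of $\sigma(u)$. Thus

$$\text{the multiplicity of }\beta\text{ in }\sigma(s)\text{ is }[s]\cdot v_\beta. \tag{1}$$

For an integer matrix $M$, a *minimal solution* is a componentwise minimal nonzero vector $v$ of natural numbers with $Mv=0$. Every solution in natural numbers is a sum of minimal ones. We need two known bounds, neither of which depends on the number of columns.

**Theorem 1.** *Let $v$ be a minimal solution for a matrix with $m$ rows.*

1. *(Pottier [9].) If every row has $\ell_1$-norm at most $R$, then $\|v\|_1\le(1+R)^m$.*
2. *(Eisenbrand, Hunkenschröder and Klein [10].) If every entry has absolute value at most $c$, then $\|v\|_1\le(2mc+1)^m$.*

Suppose that $\Gamma$ consists of equations $s=s'$ between products of variables of sort $\mathsf{Nonce}$. Take the matrix with rows $[s]-[s']$. A set $S$ of minimal solutions is a *cover* if for every variable $x$ some $h\in S$ has $h(x)>0$. A cover defines the unifier $\sigma_S(x)=\prod_{h\in S}Z_h^{h(x)}$, where the $Z_h$ are new variables. The following description goes back to Stickel [2].

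**Proposition 1.** *The substitutions $\sigma_S$, one for each cover, form a minimal complete set of unifiers of $\Gamma$.*

*Proof.* By (1), the profiles of a unifier $\sigma$ are solutions. Write them as sums of minimal solutions, and let $S$ be the set of summands. We obtain $\sigma$ from $\sigma_S$ by giving $Z_h$ one factor $\beta$ for each use of $h$ in $v_\beta$.

If $\sigma_{S'}$ is an instance of $\sigma_S$, then each member of $S'$ is a sum of members of $S$, and each member of $S$ is used. Minimality gives $S=S'$. ∎

## 3. The Execution Model

We follow [1]. A *strand* is a list of inputs $m^-$ and outputs $m^+$. A *state* consists of strands, each with a bar separating its past from its future, together with positive facts $m\in\mathcal I$ and negative facts $m\notin\mathcal I$ about the intruder's knowledge. A strand is *initial* if its bar is at the beginning. A state is *initial* if all its strands are initial and it has no positive fact. The fresh values generated by a copy of a strand are treated as new constants.

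A *specification* consists of an equational theory, finitely many honest and intruder strands, and a state called the attack pattern. As in [1, §4.3], the pattern has no variables standing for sets of strands, sets of facts or lists of actions. In an *AC-specification* the only equations are AC for $*$. Constants hidden in asymptotic notation depend on the specification.

**Example 1.** We start from the Diffie-Hellman signature of [1]. It has names $a,b$, a generator $g$, nonces and their products, concatenation $;$ (bracketed to the right), encryption, decryption and exponentiation. Besides AC, its equations are

$$\mathit{enc}(K,\mathit{dec}(K,M))=M,\qquad \mathit{dec}(K,\mathit{enc}(K,M))=M,$$
$$\mathit{pow}(\mathit{pow}(G,X),Y)=\mathit{pow}(G,X*Y),$$

where $G$ ranges over generators. The intruder has strands for concatenating, projecting, encrypting, decrypting, multiplying and exponentiating, and for producing $g$, names and fresh nonces.

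We add free symbols $p,q,\mathit{ok}$, which the intruder cannot apply, with results in a new subsort of $\mathsf{Msg}$. Terms headed by these symbols are *tokens*. The protocol $\mathcal Q$ has four roles:

$$\begin{array}{ll}
\text{Start:}&[\,L^-,\ X^-,\ Y^-,\ q(a,L,X,Y)^+\,]\\
\text{Mul:}&[\,q(A,\ U;V;L,\ X,\ Y)^-,\ \ p(A,\ (U*V);L,\ X*Y)^+\,]\\
\text{Copy:}&[\,p(A,L,X)^-,\ q(A,L,X,X)^+\,]\\
\text{Grant:}&[\,g^-,\ \mathit{ok}(b)^+\,].
\end{array}$$

Here $A$ has sort $\mathsf{Name}$, $L$ has sort $\mathsf{Msg}$, and $U,V,X,Y$ have sort $\mathsf{Nonce}$.

The *AC version* of $\mathcal Q$ omits the three displayed equations and uses the decryption strand $[K^-,\mathit{enc}(K,M)^-,M^+]$. Everything we prove about $\mathcal Q$ in particular holds for both versions.

### 3.1 Backwards Narrowing Trees

An input immediately to the left of a bar is processed at once: the bar moves over it, and the message becomes a positive fact. This is the input priority of [1, §4.4]. We do not count these moves, which would change depths by at most a constant factor. A *step* is one of the following.

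- Move a bar to the left over an output.
- Choose an output $u^+$, either immediately to the left of a bar or in a new copy of a strand of the specification. Choose positive facts $t_1,\dots,t_e$, with $e\ge1$, and a unifier from a minimal complete set for $t_1=u,\dots,t_e=u$. Put the bar before $u^+$, replace the chosen facts by $u\notin\mathcal I$, and apply the unifier.

We keep equal facts as separate occurrences and let a step consume several of them. This accounts for the idempotent union of facts in [1]. The steps generate the *narrowing tree*, whose root is the attack pattern.

The *script* $\pi$ of a node records all choices on its path except the unifiers. There are $2^{O(d^2)}$ scripts of length at most $d$. We index the variables and fresh values of a strand copy by the step that adds it. A script then determines:

- the set $T_\pi$ of uninstantiated messages in the attack pattern and the strand copies;
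- a system $\Gamma_\pi$ of equations between members of $T_\pi$.

There are $O(d)$ equations, since each positive fact is consumed at most once. The *substitution* of a node is the composition of the unifiers on its path. It solves $\Gamma_\pi$, and together with $\pi$ it determines the state.

Completeness of the sets of unifiers gives the usual *lifting property*. Let a node have script $\pi$ and substitution $\sigma$, and let $\pi'$ extend $\pi$ by one step. If $\tau$ solves $\Gamma_{\pi'}$ and is an instance of $\sigma$ on $T_\pi$, then $\tau$ is an instance of the substitution of a child with script $\pi'$.

**Example 2.** We use two attack patterns for $\mathcal Q$, with $Z$ of sort $\mathsf{Nonce}$:

$$(\dagger)\quad p(A,\,Z;g,\,Z^8)\in\mathcal I,
\qquad\qquad
(\ddagger)\quad p(A,\,Z;g,\,Z^8)\in\mathcal I,\ \ \mathit{ok}(A)\in\mathcal I.$$

The first is reachable by running Start and Mul. To see that the second is not, define the tokens *exposed* in a term:

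- a token exposes only itself;
- $M_1;M_2$ exposes what $M_1$ or $M_2$ exposes;
- $\mathit{enc}(K,M)$ and $\mathit{dec}(K,M)$ expose what $M$ exposes;
- other terms expose nothing.

Exposure respects the equations and is preserved by instantiation. Inspection of the intruder strands gives the following property.

> **(E)** In any instance of an intruder strand, every token exposed in the output is exposed in an input.

By induction on executions, every token exposed in a known message is $\mathit{ok}(b)$ or is a $p$- or $q$-token with first argument $a$. So $(\ddagger)$ is unreachable.

A node below either pattern is *pure* if all steps on its path use Mul or Copy. Suppose that the second argument of a token is a list of $h$ terms of sort $\mathsf{Nonce}$ followed by $g$. Its *rank* is then $2h-2$ for a $p$-token and $2h-3$ for a $q$-token. Instantiation preserves rank.

**Lemma 1.** *A pure node has only initial strands. Apart from $\mathit{ok}(A)$ in the case of $(\ddagger)$, it has one positive fact, its* main token. *At depths $2k$ and $2k+1$ this token has the respective forms*

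$$\begin{array}{ll}
p(A,\ w_0;\dots;w_k;g,\ s),&\text{with }(w_0*\dots*w_k)^8=s^{2^k},\\
q(A,\ w_0;\dots;w_{k+1};g,\ x,\ y),&\text{with }(w_0*\dots*w_{k+1})^8=(x*y)^{2^k}.
\end{array}$$

*Here $A$ is a variable and $w_i,s,x,y$ are products of variables. The pure children correspond to the covers for, respectively,*

$$U*V=w_0,\quad X*Y=s \tag{2}$$

*and*

$$X=x,\quad X=y. \tag{3}$$

*Proof.* We use induction on the depth. Of Mul and Copy, only Mul produces a $p$-token and only Copy produces a $q$-token. In both versions of $\mathcal Q$, the symbols $p$, $q$ and $;$ are injective modulo the equations, and terms of sort $\mathsf{Nonce}$ are equal only when they are AC-equal.

Unification therefore identifies the name variables, binds $L$, and leaves (2) or (3). Proposition 1 gives the children. The identity for a child follows by applying its unifier to the identity for its parent. ∎

In particular, the rank of a main token equals the depth of its node.

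## 4. Bounds on State Space Reduction

We first bound the effect of one unification. We then consider the unreduced tree, the reductions of [1], and the best possible pruning.

### 4.1 The Size of Most General Unifiers

In this subsection the only equations are AC.

**Definition 1 (Bounded Substitution).** A substitution $\sigma$ is *$\nu$-bounded on $T$* if:

1. every alien of $\sigma(T)$ is the image of an alien of $T$;
2. every profile has $\ell_1$-norm at most $\nu$;
3. distinct variables of $\sigma(T)$ have distinct profiles.

**Lemma 2.** *Let $T$ have $n$ atoms, of which $f$ are aliens, and let there be $\kappa$ sorts. Put $B=\min\{(n+1)^\nu,(\nu+1)^n\}$. If $\sigma$ is $\nu$-bounded on $T$, then $\sigma(T)$ has at most $B$ variables. Up to renaming there are at most $B^f(\kappa+1)^B$ such substitutions.*

*Proof.* At most $B$ vectors in $\mathbb N^n$ have norm at most $\nu$, which gives the first claim.

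For each alien $\alpha$ of $T$, record the profile of $\sigma(\alpha)$. This also records which aliens have equal images. For each vector, record whether it is the profile of a variable and, if so, the sort of that variable.

These data express each $\sigma(x)$ as a product of variables and terms $\sigma(\alpha)$. Every variable $y$ of such an $\alpha$ satisfies $|\sigma(y)|<|\sigma(x)|$. By induction on size, the data determine $\sigma$ up to renaming. ∎

The next lemma follows the classical analysis of AC-unifiers [2, 3, 5]. We include a proof because we need to count rows by the number of aliens that the unifier identifies.

**Lemma 3.** *Let $\sigma$ be a most general unifier of $e$ equations between members of $T$. Let $\mu$ be the number of aliens of $T$ minus the number of their distinct images. Put $m=e+(r+1)\mu$, where $r$ is the largest arity in the signature. Then $\sigma$ is $\nu$-bounded on $T$ for each of the following values:*

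1. *$\nu=(1+2\ell)^m$, if every slot of $T$ has at most $\ell$ factors;*
2. *$\nu=(2mc+1)^m$, if $T$ has height at most $c$.*

*Proof.* Partition the aliens into classes with equal images, and choose a representative $\alpha_C$ of each class $C$. Form a matrix $M$ with a row $[s]-[s']$ for each given equation $s=s'$. For each $\alpha\in C$ other than $\alpha_C$, add such a row for $\alpha=\alpha_C$ and for each pair of corresponding arguments. There are at most $m$ rows. By (1), every profile solves $Mv=0$.

Write each profile $v_\beta$ as a sum of minimal solutions. If $\beta=\sigma(\alpha_C)$, the alien coordinates of $v_\beta$ form the indicator vector of $C$. Every solution is constant on $C$, so exactly one summand, $h_C$, has these alien coordinates, and the others vanish on aliens. For any other $\beta$, all summands vanish on aliens. Let $H$ be the set of summands that vanish on aliens.

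For $h\in H$, let $\rho(Z_h)$ have one factor $\beta$ for each use of $h$ in $v_\beta$. This is a nonempty subproduct of $\sigma(x)$ whenever $h(x)>0$. Give the new variable $Z_h$ the least sort of that term, and define

$$\tau(x)=\prod_{h\in H}Z_h^{h(x)}\ *\ \prod_C\tau(\alpha_C)^{h_C(x)}.$$

This is a recursion on $|\sigma(x)|$, because $h_C(x)>0$ implies that $\sigma(\alpha_C)$ is a factor of $\sigma(x)$. The same induction gives $\rho(\tau(x))=\sigma(x)$. Since there is no overloading, it also shows that $\tau(x)$ is well formed and has the same least sort as $\sigma(x)$.

We claim that $\tau(\alpha)=\tau(\alpha_C)$ for all $\alpha\in C$, by induction on $|\sigma(\alpha)|$. If the claim holds for the alien factors of a slot $s$, then

$$\tau(s)=\prod_{h\in H}Z_h^{[s]\cdot h}\ *\ \prod_C\tau(\alpha_C)^{[s]\cdot h_C}. \tag{4}$$

By induction, (4) applies to the arguments of $\alpha$ and $\alpha_C$. The rows of $M$ show that corresponding arguments have equal images, which proves the claim. Hence (4) holds for all slots, and $\tau$ solves the given equations.

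As $\sigma$ is most general, it is a renaming of $\tau$. The aliens of $\tau(T)$ are the terms $\tau(\alpha_C)$. They are distinct because their images under $\rho$ are, and their profiles are the $h_C$. The variables of $\tau(T)$ are the $Z_h$, with distinct profiles $h$. All profiles are thus minimal solutions, and Theorem 1 applies. ∎

### 4.2 The Unreduced Search

A unifier can create very many variables. However, the second bound of Lemma 3 does not depend on their number, and this stops the tower of exponentials from growing with the depth.

**Lemma 4.** *For an AC-specification, a node of depth at most $d$ has $O(d)$ aliens, height $\exp_2(O(d))$, $\exp_3(O(d))$ variables and $\exp_4(O(d))$ children.*

*Proof.* Consider a path with at most $d+1$ steps. Let $T_i$ consist of the messages in the state before step $i$ and in any strand copy added by that step. Let $e_i,\mu_i,m_i$ be the parameters of Lemma 3, all zero for a step without unification.

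A strand copy adds $O(1)$ aliens, and the unifier decreases their number by $\mu_i$. So there are always $O(d)$ aliens, and $\sum_i\mu_i=O(d)$. Also $\sum_i e_i=O(d)$. Therefore $\sum_i m_i=O(d)$.

Let $c_1\ge2$ bound the heights in the specification, and define

$$\nu_i=(2m_ic_i+1)^{m_i},\qquad c_{i+1}=c_i\nu_i.$$

The slots after step $i$ are images of slots of $T_i$. By (1), Lemma 3 and induction, $T_i$ has height at most $c_i$, and the $i$-th unifier is $\nu_i$-bounded. For $c\ge2$ we have $2mc+1\le c^{m+2}$, so

$$c_{i+1}\le c_i^{(m_i+1)^2}\le c_i^{4^{m_i}}.$$

Hence all $c_i$ and $\nu_i$ are at most some $\nu=\exp_2(O(d))$ that does not depend on the path.

By Lemma 2, the number $n_i$ of atoms of $T_i$ satisfies $n_{i+1}\le(n_i+1)^\nu+O(d)$. It follows that $\log n_i\le\nu^{O(d)}=\exp_2(O(d))$.

The quantity $B$ of Lemma 2 is therefore $\exp_3(O(d))$, and each unification problem has $\exp_4(O(d))$ most general unifiers. A node poses only $2^{O(d)}$ such problems. ∎

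**Example 3.** The pattern $(\dagger)$ contains $Z^8$. Solving $X*Y=Z^8$ can create one variable with multiplicities $(7,1)$ in $(X,Y)$ and another with multiplicities $(3,5)$. When Copy equates the two products, one copy of the first variable balances three copies of the second. This minimal solution creates a variable of multiplicity 16. Repeating the two steps gives 64, and then 1024.

The *full branch* is the pure path that always uses the set of all minimal solutions. Put $\omega_k=4\cdot2^{2^k}$, so that $\omega_0=8$ and $\omega_{k+1}=\omega_k^2/4$.

**Lemma 5.** *The full branch is infinite. At depth $2k$ its product $s$ contains a variable of multiplicity $\omega_k$. Its node of depth $2k+1$ has $\exp_4(\Omega(k))$ children.*

*Proof.* By Lemma 1, every variable of $w_0$ occurs in $s$. Choose a variable $z$ of $s$. Divide its multiplicity in $w_0$ between $U$ and $V$, and its multiplicity in $s$ between $X$ and $Y$. Every such choice gives a minimal solution of (2), with value $1$ at $z$. These solutions form a cover, so the full Mul step exists.

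Exchanging the coordinates $X$ and $Y$ permutes the minimal solutions of (2). After the full Mul step, each variable with multiplicities $(i,j)$ in $(x,y)$ thus has a partner with multiplicities $(j,i)$. If $i\ne j$, one copy of each gives a minimal solution of (3). If $i=j$, the variable alone does. These *mirror solutions* form a cover, so the full Copy step exists.

Suppose that $s$ contains a variable of multiplicity $\omega=\omega_k$. After the Mul step there is, for every integer $\delta$ with $|\delta|\le\omega/2$, a variable $z_\delta$ with multiplicities $(\omega/2+\delta,\ \omega/2-\delta)$. On these variables, (3) says

$$\sum_\delta\delta\,v(z_\delta)=0,\qquad v(X)=\frac\omega2\sum_\delta v(z_\delta).$$

The numbers $\omega/4+1$ and $\omega/4-1$ are odd and differ by two, so they are coprime. Hence

$$v(z_{\omega/4+1})=\omega/4-1,\qquad v(z_{-(\omega/4-1)})=\omega/4+1$$

defines a minimal solution. It creates a variable of multiplicity $v(X)=\omega^2/4=\omega_{k+1}$. The second claim follows by induction.

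Finally, take any partition of $\omega/2$ into at least two positive parts. Use $z_{-\omega/2}$ once, and use $z_\delta$ once for each part equal to $\delta$. This solution is minimal, since a nonzero solution below it must contain $z_{-\omega/2}$ and then all the parts. It is not a mirror solution.

There are $2^{\Omega(\sqrt\omega)}=\exp_3(\Omega(k))$ such partitions. Adding any subset of their solutions to the mirror solutions gives a different cover, and hence a different child. ∎

**Theorem 2.** *For every AC-specification, the narrowing tree has $\exp_4(O(d))$ nodes of depth at most $d$. For $\mathcal Q$ with either attack pattern, it has $\exp_4(\Omega(d))$ such nodes.*

*Proof.* Raising the branching bound of Lemma 4 to the power $d+1$ gives the upper bound. Lemma 5 gives the lower bound. ∎

The same argument applies to unification itself.

**Corollary 1.** *For $k\ge3$, the system*

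$$X_0=Z^8,\qquad X_{j-1}=X_j*Y_j,\quad X_j=Y_j\qquad(j=1,\dots,k)$$

*has one most general AC-unifier up to renaming. Solving its equations in the stated order, with a minimal complete set at each stage, returns $\exp_4(\Theta(k))$ answers, counted with repetitions.*

*Proof.* The system is equivalent to $Z=X_k^{2^{k-3}}$, $X_j=X_k^{2^{k-j}}$ and $Y_j=X_j$, which gives the unifier. The stages after the first are (2) and (3) with $U$, $V$ and the auxiliary variable of (3) omitted. The proofs of Lemmas 4 and 5 apply to them unchanged. ∎

### 4.3 Grammars, Inconsistent States and the Super-Lazy Intruder

For non-initial states, the subsumption $St'\blacktriangleright St$ of [1, §4.6] holds if some substitution maps every positive fact and every non-initial strand of $St'$ to one of $St$, with bars in the same positions. The next definition collects the techniques of [1] and replaces grammars by an oracle.

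**Definition 2 (Reduced Search).** A *reduced search* proceeds breadth-first and generates all children of each retained node. It may use any of the following operations.

- **(R1)** Discard an inconsistent state [1, §4.5]. This requires that the message of a negative fact also be a positive fact or a past input, or that a fresh value be needed before it is generated.
- **(R2)** Discard a state with a positive fact $t$ if no execution lets the intruder know an instance $\theta(t)$ while knowing none of the messages $\theta(m)$, where $m$ ranges over the negative facts of the state.
- **(R3)** Remove a positive fact, or turn it into a *ghost*, if it is public or super-lazy. Such a term is built by intruder operations from variables and initially known terms.
- **(R4)** Replace a state containing a ghost by a resuscitated state [1, §4.7]. This is an instance of a proper ancestor, with or without its super-lazy facts, extended by strands that generate fresh values. It has the depth of the state it replaces.
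- **(R5)** Discard a node subsumed by a retained node of the same or smaller depth.

A grammar in [1] tests one positive fact against the negative facts of the state, so (R2) covers every sound grammar. Operation (R5) permits comparisons in both directions within a level.

**Lemma 6.** *In a reduced search for $\mathcal Q$ from $(\ddagger)$, operations (R1)–(R4) do not apply to pure nodes. A pure node can be discarded by (R5) only in favor of a pure node of the same depth whose main token is at least as general.*

*Proof.* Let $St$ be pure of depth $j$. It has no past inputs and no fresh values, and its negative facts are tokens of rank less than $j$. So (R1) does not apply. Public and super-lazy terms expose no token, so (R3) and (R4) do not apply.

For (R2), instantiate $A$ by $a$ and every variable of sort $\mathsf{Nonce}$ by $n*n$, where $n$ is an intruder nonce. If the main token is a $q$-token, the intruder builds its arguments and runs Start. If it is a $p$-token, he runs Start and then Mul. He learns no token of rank less than $j$. For the fact $\mathit{ok}(A)$, instantiate $A$ by $b$ and run Grant.

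For (R5), we claim that every generated node, of depth $j'$ say, has an associated instance $D$ of $A$ such that:

1. either $D=b$, or $\mathit{ok}(D)$ is exposed in a positive fact;
2. either $D=a$, or a token with first argument $D$ and rank at most $j'$ is exposed in a positive fact, the rank being $j'$ only if the node is pure.

This holds at the root. We follow the two tokens along a step. If the fact exposing a token is not consumed, the instantiated token remains exposed. The same is true if an intruder strand consumes the fact, by (E), because the inputs of that strand become positive facts.

If an honest strand consumes the fact, then the token is the output of that strand. Start forces $D=a$, and Grant forces $D=b$. Mul and Copy replace the token by one with the same first argument and with rank larger by one. So rank can equal depth after a step only if it did so before and the step uses Mul or Copy.

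Operation (R3) removes no exposed token. Operation (R4) restores instances of the tokens of a proper ancestor, with ranks below the current depth. The claim follows.

Now suppose that $St'\blacktriangleright St$, where $St'$ has depth $j'\le j$. Every token exposed in a positive fact of $St'$ must be mapped to one of the two positive facts of $St$. Both have a variable as first argument. If $D=a$, then $\mathit{ok}(a)$ would be exposed in $St'$, which is impossible.

So the token in item 2 exists and is mapped to the main token of $St$. Its rank is $j$. Hence $j'=j$ and $St'$ is pure. ∎

### 4.4 Transition Subsumption

In [1], a new node is discarded when an earlier retained node subsumes it. The order of generation is left open. Call a breadth-first order *largest first* if nodes are expanded in the order in which they were generated, and the children of each node are generated by decreasing total size of their positive facts. Ties are broken in favor of fewer distinct variables in those facts.

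**Theorem 3.**

1. *For every AC-specification and every order of generation, transition subsumption retains $\exp_3(O(d))$ non-initial nodes of the narrowing tree up to depth $d$.*
2. *For $\mathcal Q$ and $(\ddagger)$, a largest-first reduced search that applies (R5) only against earlier nodes retains $\exp_3(\Omega(d))$ non-initial nodes up to depth $d$.*

*Proof.* For part 1, no two retained non-initial states are renamings of each other. Number the $O(d)$ aliens of a state. Up to renaming, the state is determined by:

- its script and the top symbols of its aliens;
- the multiplicity of each alien in each of its $O(d)$ slots;
- for each sort and each vector of multiplicities in the slots, the number of variables with that sort and vector.

By Lemma 4, the first two items have $\exp_2(O(d))$ possible values. The third consists of $\exp_2(O(d))$ numbers, each at most $\exp_3(O(d))$. The total number of possibilities is

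$$\exp_3(O(d))^{\exp_2(O(d))}=\exp_3(O(d)).$$

For part 2, every minimal solution contributes at least one factor to the next main token. So the child on the full branch is strictly larger than its pure siblings. By induction and Lemma 6, each node of the full branch is the first pure node of its level and is retained. Its pure children precede all other pure nodes of the next level.

Take the node of depth $2k$, and let $\omega=\omega_k$. For $J\subseteq\{1,\dots,\omega-1\}$, use all minimal solutions of (2) except those with $(v(X),v(Y))=(i,\omega-i)$ for some $i\in J$. This is a cover, because the solutions with $v(X)=0$ or $v(Y)=0$ remain.

By Lemma 5, for $0<i<\omega$ the resulting main token has a variable with multiplicities $(i,\omega-i)$ in $(x,y)$ exactly when $i\notin J$. We obtain $2^{\omega-1}\ge\exp_3(k)$ main tokens, no two of which are renamings of each other.

If one of these children is discarded, then by Lemma 6 its main token is an instance of that of an earlier retained pure sibling. The earlier token is at least as large, so the sizes are equal and the substitution maps variables to variables. By the tie-breaking rule, it is a renaming. Thus each of the $2^{\omega-1}$ renaming classes has a retained representative at depth $2k+1$. ∎

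### 4.5 The Profile Test

The multiplicities in Example 3 are far larger than the equations require. If all equations on a path are solved together, singly exponential multiplicities suffice. This suggests checking each node against its script.

**Definition 3 (Attack-Preserving Subtree).** A subtree of the narrowing tree, containing the root, is *attack-preserving* if for every initial state $St$ of the tree it contains an initial state $St'$ with $\theta(St')\subseteq St$ for some substitution $\theta$. Inclusion refers to strands and facts, and $\theta$ may also rename fresh values.

This is the form of conclusion used in [1, Theorem 3]. The reduction below achieves equality in place of inclusion, while our lower bound assumes only inclusion.

Fix an AC-specification. For a script $\pi$ of length $j\ge1$, the slots of $T_\pi$ have bounded size, and there are $O(j)$ aliens and equations. By the first bound of Lemma 3, there is an integer $\lambda$, computable from the specification, such that every most general unifier of $\Gamma_\pi$ is $\lambda^j$-bounded on $T_\pi$. For $j=0$ this is trivial.

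**Definition 4 (Profile Test).** Discard a node of depth $j$ and script $\pi$ unless its substitution is $\lambda^j$-bounded on $T_\pi$. Among nodes with the same script whose substitutions differ by a renaming, retain only one.

The test needs no AC-matching. It counts multiplicities and compares the data recorded in the proof of Lemma 2.

**Theorem 4.** *For every AC-specification, the profile test retains $\exp_2(O(d^2))$ nodes up to depth $d$. Every state of the narrowing tree is an instance of a retained state with the same script. In particular, the retained subtree is attack-preserving.*

*Proof.* For each script, apply Lemma 2 with $n=O(d)$ and $\nu=\lambda^d$. Then $B\le(\nu+1)^n=2^{O(d^2)}$, so $\exp_2(O(d^2))$ nodes with that script are retained. Multiplying by the number of scripts preserves this bound.

We show by induction on the length of $\pi$ that every most general unifier $\tau$ of $\Gamma_\pi$ is, up to renaming, the substitution of a retained node with script $\pi$. The root gives the base case.

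Let $\pi^-$ be $\pi$ without its last step. The restriction of $\tau$ solves $\Gamma_{\pi^-}$, so it is an instance of a most general unifier of that system. By induction, this unifier belongs to a retained node. By lifting, the node has a child with script $\pi$ whose substitution is at least as general as $\tau$. That substitution is a renaming of $\tau$, so it satisfies the bound in Definition 4. The child, or a renaming of it, is retained.

Finally, the substitution of any node is an instance of a most general unifier of its system, and whether a state is initial depends only on its script. ∎

### 4.6 Optimality

The first Mul step below $(\dagger)$ divides $Z$ into two factors, and each later Mul step divides one factor again. After $k$ rounds there are $k+1$ factors whose product is a $2^{k-3}$-th power. The ways of distributing this exponent give the lower bound.

For $k\ge4$, put $N=2^{k-3}$. Consider the vectors $\gamma=(\gamma_0,\dots,\gamma_k)$ of natural numbers with sum $N$. Call a set $S$ of these vectors *admissible* if it contains the $k+1$ vectors that have only one nonzero entry. The number of admissible sets is

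$$F_k=2^{\binom{N+k}{k}-k-1}=\exp_2(\Omega(k^2)),$$

since $\binom{N+k}{k}\ge(N/k)^k$. For instance, $F_5=2^{120}$ and $F_6=2^{2996}$.

For admissible $S$, take distinct intruder nonces $n_\gamma$ and put

$$t=\prod_{\gamma\in S}n_\gamma,\qquad
u_i=\prod_{\gamma\in S}n_\gamma^{\gamma_i},\qquad
L_j=(u_0*\dots*u_{k-j});u_{k-j+1};\dots;u_k;g.$$

Define tokens $m^S_0,\dots,m^S_{2k}$ by

$$m^S_{2j}=p\big(a,L_j,t^{2^{k-j}}\big),\qquad
m^S_{2j+1}=q\big(a,L_{j+1},t^{2^{k-j-1}},t^{2^{k-j-1}}\big).$$

The token $m^S_j$ has rank $j$. For $j<2k$, the strand $[(m^S_{j+1})^-,(m^S_j)^+]$ is an instance of Mul or Copy. Since $u_0*\dots*u_k=t^N$ and $8N=2^k$, the token $m^S_0$ is an instance of the main token of the root.

**Lemma 7.** *The main token of a pure node of depth $2k$ has $m^S_{2k}$ as an instance for at most one admissible $S$.*

*Proof.* Let $\theta$ map $p(A,w_0;\dots;w_k;g,s)$ to $m^S_{2k}$. By Lemma 1, all variables of the $w_i$ occur in $s$.

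The product $\theta(s)=t$ has no repeated factor. So each $n_\gamma$ with $\gamma\in S$ occurs in $\theta(z)$ for exactly one variable $z$ of $s$, and occurs there once. Comparing multiplicities in $\theta(w_i)=u_i$ shows that $\gamma$ is the vector of multiplicities of $z$ in $w_0,\dots,w_k$.

Conversely, each $\theta(z)$ contains some $n_\gamma$. Thus $S$ is exactly the set of these vectors, which is determined by the main token. ∎

**Theorem 5.** *For $\mathcal Q$ and every $k\ge4$, each of the following has at least $F_k$ nodes at depth $2k$, and hence $\exp_2(\Omega(d^2))$ nodes up to depth $d$:*

1. *every attack-preserving subtree for $(\dagger)$;*
2. *the retained part of every reduced search from the unreachable pattern $(\ddagger)$.*

*Proof.* By Lemma 7, it suffices to find for each admissible $S$ a retained pure node of depth $2k$ whose main token has $m^S_{2k}$ as an instance.

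For part 1, consider the following attack. The products $u_0$ and $t$ have at least two factors each, so write $u_0=u'*u''$ and $t=t'*t''$. The intruder generates the nonces and $g$. He uses multiplication, concatenation and Start to obtain

$$q(a,\ u';u'';u_1;\dots;u_k;g,\ t',\ t'').$$

Mul turns this into $m^S_{2k}$. Then Copy and Mul alternately produce $m^S_{2k-1},\dots,m^S_0$. For each $j\le2k$, exactly one strand of this attack outputs a token of rank $j$.

Reading the attack backwards gives a script and a solution of its equations, with all demands for a given nonce met in one step. By lifting, the attack is an instance of an initial state of the tree. So the subtree contains an initial state whose strands are mapped by some $\theta$ to strands of the attack.

Follow the path to that state. Suppose that its node of depth $j\le2k$ is pure, as the root is. The next step must add a strand that consumes the main token. After the remaining unifiers and $\theta$ are applied, this strand outputs a token of rank $j$. It is therefore the strand of the attack with output $m^S_j$, and the main token has $m^S_j$ as an instance.

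That strand of the attack is not an instance of Start or Grant. By (E), it is not an instance of an intruder strand. So the step uses Mul or Copy, and the next node is pure. Induction gives the required node at depth $2k$.

For part 2, we show that for every $j\le2k$ some retained pure node of depth $j$ has $m^S_j$ as an instance of its main token. The root is such a node for $j=0$.

Given one at depth $j<2k$, completeness of the set of unifiers yields a pure child whose main token has $m^S_{j+1}$ as an instance. By Lemma 6, either this child is retained, or a pure node of the same depth is retained whose main token is at least as general. ∎

## 5. Concluding Remarks

For specifications whose only equations are AC for one operator, we have determined the worst-case number of states up to a constant factor in the top exponent. It is $\exp_4(\Theta(d))$ without pruning, $\exp_3(\Theta(d))$ for the non-initial states left by transition subsumption in the worst order, and $\exp_2(\Theta(d^2))$ for the best attack-preserving pruning. The last lower bound persists for a secure pattern under every breadth-first combination of the techniques of [1], even with perfect grammars.

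The lower bounds hold in the Diffie-Hellman theory of [1]. The upper bounds are proved only for AC-specifications, without resuscitation. They apply to a richer theory once its other equations have been compiled into the strands, for example by means of variants [11]. We have proved the profile test complete on its own and have not studied its combination with other reductions. We also leave open whether comparing the states of each level in both directions always attains the doubly exponential bound.

There are only $2^{O(d^2)}$ scripts, so all the higher exponentials come from listing unifiers. A search that kept $\Gamma_\pi$ as an unsolved constraint, as in constrained deduction modulo AC [12, 13], would need one node per script. By Theorem 5, pruning the narrowing tree cannot achieve this while preserving all attacks.
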